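# The single-loop maximal correlation algorithm can take exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single-loop algorithm of Breiman and Friedman makes one backfitting sweep for each update of the response transformation. For every large $m$ we construct a problem with a two-dimensional response space, in which the number of predictors, their condition number and the inverse eigenvalue gap are polynomial in $m$. Started as usual from zero predictor transformations, and run in exact arithmetic, the algorithm settles on a transformation orthogonal to the optimal one and stays there until sweep $2^m$. On the same problem the double loop, and Ritov's symmetrized single loop, reach the optimum to accuracy $2^{-m}$ in polynomially many sweeps. These statements hold for all initial response transformations outside a set of measure $O(2^{-m})$. A similar example exists for any prescribed number of sweeps per update.

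## 1. Introduction.

Let $S_0,\dots,S_k$ be closed subspaces of a real Hilbert space, with orthogonal projections $P_0,\dots,P_k$. Let $P$ be the projection on the closure $S$ of $S_1+\dots+S_k$. The maximal correlation problem is to find

$$c^*=\min\{\|\theta-u\|^2:\ \theta\in S_0,\ \|\theta\|=1,\ u\in S\}\tag{1.1}$$

together with a minimizer. In the ACE method of Breiman and Friedman (1985), $S_0$ consists of the centered square integrable functions of a response $Y$, and $S_j$ of those of a predictor $X_j$. One backfitting sweep applies

$$T=(I-P_k)\cdots(I-P_1)\tag{1.2}$$

to the residual. With $r$ sweeps per update, the algorithm starts from $u_0=0$ and a unit vector $\theta_0\in S_0$, and sets

$$u_{n+1}=\theta_n-T^r(\theta_n-u_n),\qquad \mu_{n+1}=\|P_0u_{n+1}\|,\qquad \theta_{n+1}=P_0u_{n+1}/\mu_{n+1}.\tag{1.3}$$

The *double loop* takes $r$ so large that $T^r$ is practically $I-P$, and is then a power method. The *single loop* takes $r=1$. Breiman and Friedman found the single loop faster on data, but could not show that it finds the optimal transformation.

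Ritov (1987) proved, under a compactness and a closedness assumption, that the single loop converges exponentially fast to an eigenvector of $Q=PP_0P$. To reach the leading eigenvector from an open dense set of starts, he replaced $T$ by the damped forward and backward sweep

$$(1-\alpha_n)I+\alpha_nT^*T.\tag{1.4}$$

His estimates take effect once the error is close to its limit, and do not say when that happens.

The question behind both papers is whether the cheaper algorithm can be trusted in place of the double loop. We show that in the worst case it cannot. In our example an exact fit exists, and all the parameters that govern the double loop are polynomial in $m$. Yet unless $\theta_0$ is within about $2^{-m}$ of an optimal transformation, the single loop shows exponential convergence to a wrong one until sweep $2^m$. The modification (1.4) solves the same example in polynomial time. We also realize the example with conditional expectations and a response taking three values.

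The mechanism is as follows. A sweep is not self adjoint, and this allows $\mu_n$ to rise above the largest eigenvalue of $Q$ and to stay at a prescribed level for a while. We arrange that at this level the linear recursion for the optimal component of $\theta_n$ is nilpotent. Only a cubic term is left, so the component is cubed $m$ times within polynomially many sweeps. It then needs exponentially many sweeps to recover.

Avoidance of saddle points from almost every start is known for many descent methods, under a nondegeneracy condition on the iteration map (Lee et al., 2019; Muşat and Boumal, 2025). Such results give no time bound. The closest result to ours in spirit is that of Du et al. (2017), who built from splines a function with a long chain of saddles on which gradient descent takes exponential time. Here the objective is (1.1) itself, and up to sign it has one saddle and one minimum. For canonical correlations, Ge et al. (2016) and Wang et al. (2016) obtain polynomial bounds with accurate inner solves, and Ma, Lu and Foster (2015) prove local convergence with one inner gradient step. For convex quadratics, Sun and Ye (2021) show that cyclic sweeps can lose a polynomial factor against randomized ones.

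The result has definite limits. It concerns exact arithmetic and the start $u_0=0$. The number $k$ of predictors grows with $m$, so the lower bound is exponential in a power of $k$. The gap between the two eigenvalues is of order $m^{-2}$. We make no claim about the iterates after step $2^m$.

## 2. Preliminaries.

Let $\sigma_0\ge\sigma_1\ge\cdots$ be the eigenvalues of $Q$ on $S$. Put

$$c_n=\|\theta_n-u_n\|^2,\qquad \rho_n=P\theta_n-u_n.$$

Write $T_n$ for the operator used at step $n$, which is either $T^r$ or (1.4) with $0<\alpha_n\le1$. It is the identity on $S^\perp$, and its norm will always mean its norm on $S$. The first proposition collects standard facts.

**Proposition 1.** Suppose that $\|\sum_1^k s_j\|^2\ge\kappa\sum_1^k\|s_j\|^2$ for some $\kappa>0$ and all $s_j\in S_j$, and that $P\theta_0\ne0$.

i) $\|T\|^2\le1-\kappa/k^2$.

ii) The algorithm is well defined, with $0<\mu_n\le2$ and $\|\rho_n\|\le1$. Moreover $u_{n+1}=P\theta_n-T_n\rho_n$, and

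$$c_n=1-\|P\theta_n\|^2+\|\rho_n\|^2,\qquad c_n-c_{n+1}\ge\|\rho_n\|^2-\|T_n\rho_n\|^2.\tag{2.1}$$

iii) For (1.3), $u_n=\sum_{j=1}^n(T^{r(j-1)}-T^{rj})P\theta_{n-j}$.

**Proof.** i) If $u=\sum s_j$, then $\|u\|^2=\sum\langle P_ju,s_j\rangle$, and Cauchy–Schwarz gives $\kappa\|u\|^2\le\sum\|P_ju\|^2$. Let $w_0=u$ and $w_j=(I-P_j)w_{j-1}$. Since $P_jw_j=0$,

$$\|P_ju\|^2\le\|u-w_j\|^2\le k\sum_{i=1}^k\|w_{i-1}-w_i\|^2=k(\|u\|^2-\|Tu\|^2).$$

Sum over $j$.

ii) The formulas for $u_{n+1}$ and $c_n$ are immediate, and

$$\|\theta_n-u_{n+1}\|^2=1-\|P\theta_n\|^2+\|T_n\rho_n\|^2\le c_n.$$

For $n=0$ the left side is below 1, by i). Whenever it is below 1 we have $\langle\theta_n,u_{n+1}\rangle>0$, so $\mu_{n+1}>0$. Then $\theta_{n+1}$ is the unit vector of $S_0$ nearest to $u_{n+1}$, so $c_{n+1}\le\|\theta_n-u_{n+1}\|^2$. Induction gives (2.1) and $c_n\le1$, and the bounds follow.

iii) Iterate $u_{n+1}=T^ru_n+(I-T^r)P\theta_n$. □

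Next we show that every strict contraction is the restriction of a sweep. Oikhberg (1999) studied which strict contractions are products of projections. We need a finite-dimensional version with independent, well conditioned predictors. The device of rotating by many small projections is classical.

**Proposition 2.** Let $A$ act on a Euclidean space $V$ of dimension $d$, with $\|A\|\le1-\delta$, $0<\delta<1$. There is a Euclidean space containing $V$, with a basis of unit vectors $z_1,\dots,z_k$, such that:

i) $k\le14d/\delta$, and the Gram matrix of the $z_j$ is at least $(\delta^2/28)^3I$;

ii) for $S_j=\operatorname{span}(z_j)$, the operator (1.2) coincides with $A$ on $V$.

**Proof.** Write $A=O|A|$ with $O$ orthogonal. Put

$$\ell=\lceil5/\delta\rceil,\qquad K=2\ell+2,\qquad \varphi=\frac{\pi}{2\ell},\qquad s=\frac{\delta}{2K}.$$

Then $K\le14/\delta$ and $s\ge\delta^2/28$. Also

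$$\lambda:=(1-s)^K\cos^{2\ell}\varphi\ge(1-\delta/2)(1-\ell\varphi^2)\ge1-\delta.$$

Hence $B=(|A|/\lambda)^{1/2}$ satisfies $0\le B\le I$. Define isometries $R_0,\dots,R_K$ from $V$ to $V\oplus V$ by

$$R_0\xi=(\xi,0),\qquad R_1\xi=(B\xi,(I-B^2)^{1/2}\xi),$$

$$R_{2+i}\,\xi=(\cos(i\varphi)\xi,\ \sin(i\varphi)\xi),\qquad R_{2+\ell+i}\,\xi=(\sin(i\varphi)O\xi,\ \cos(i\varphi)\xi),\qquad 0\le i\le\ell.$$

Then $R_K=R_0O$. The operator $R_i^*R_{i-1}$ equals $B$ for $i=1,2$, and $(\cos\varphi)I$ for $i\ge3$.

Adjoin $K$ further orthogonal copies of $V$, with embeddings $F_0,\dots,F_{K-1}$, and set $F_K=F_0O$. The maps $W_i=\sqrt{1-s}\,R_i+\sqrt s\,F_i$ are isometries, and $W_K=W_0O$. The operators $B_i=W_i^*W_{i-1}=(1-s)R_i^*R_{i-1}$ satisfy

$$\|B_i\|\le1-s,\qquad B_K\cdots B_1=\lambda B^2=|A|.$$

Let $E_i$ be the range of $W_{i-1}-W_iB_i$. It is orthogonal to the range of $W_i$. So the projection on $E_i^\perp$ takes $W_{i-1}\xi$ to $W_iB_i\xi$. Applying these projections for $i=1,\dots,K$ takes $W_0\xi$ to $W_K|A|\xi=W_0A\xi$.

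Now let $s_i=(W_{i-1}-W_iB_i)\xi_i$, so that $\|s_i\|\le\|\xi_i\|$. The components of $\sum s_i$ in the adjoined copies are $\sqrt s$ times

$$\xi_1-OB_K\xi_K,\quad \xi_2-B_1\xi_1,\quad\dots,\quad\xi_K-B_{K-1}\xi_{K-1}.$$

By the triangle inequality in $V^K$,

$$\Big\|\sum s_i\Big\|^2\ge s^3\sum\|\xi_i\|^2\ge s^3\sum\|s_i\|^2.$$

Thus the $E_i$ are independent and have dimension $d$. They therefore span $\sum_{i<K}W_iV$. Take this as the space, identify $V$ with $W_0V$, and list orthonormal bases of $E_1,\dots,E_K$ in order. □

The last proposition is the classical realization of a positive real function by a contraction. We include the proof to keep track of the norm.

**Proposition 3.** Let $G=G_1/G_2=\sum_{j\ge0}\gamma_j\zeta^j$, where $G_1,G_2$ are real polynomials of degree at most $q$. Suppose that $B\ge q\ge1$, and that for $|\zeta|\le1$

$$|G_1|\le B,\qquad B^{-1}\le|G_2|\le B,\qquad 2\operatorname{Re}G-\gamma_0\ge B^{-1}.$$

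Then on some Euclidean space of dimension at most $q+1$ there are an operator $A$ and a vector $v$ such that $\|A\|\le1-(576B^8)^{-1}$ and $\langle v,A^jv\rangle=\gamma_j$ for all $j\ge0$.

**Proof.** The coefficients of $G_1,G_2$ are bounded by $B$. Hence $|G_i|\le6B^2$ and $|G_i'|\le3B^3$ for $|\zeta|\le1+1/q$. Put $t=(288B^8)^{-1}$. For $|\zeta|\le1+t$ we obtain in turn

$$|G_2|\ge(2B)^{-1},\qquad |G'|\le144B^7,\qquad 2\operatorname{Re}G-\gamma_0\ge0.$$

So with $\tilde\gamma_j=(1+t)^j\gamma_j$, the Fourier series $\sum_{j\in\mathbb Z}\tilde\gamma_{|j|}e^{ij\omega}$ is nonnegative. There is then a real Hilbert space generated by vectors $v_0,v_1,\dots$ with $\langle v_i,v_j\rangle=\tilde\gamma_{|i-j|}$. On it, $Uv_j=v_{j+1}$ defines an isometry. Put $v=v_0$, and note that $\langle U^{*i}v,v_j\rangle=\tilde\gamma_{i+j}$.

Write $G_2=\sum d_l\zeta^l$, where $d_0\neq0$. The identity $G_2G=G_1$ gives $\sum_ld_l(1+t)^l\tilde\gamma_{n-l}=0$ for $n>q$. Consequently

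$$\sum_ld_l(1+t)^lU^{*(q+1-l)}v=0,$$

since this vector is orthogonal to every $v_j$. The span of $v,U^*v,\dots,U^{*q}v$ is therefore invariant under $U^*$. Let $A$ be the restriction of $U^*/(1+t)$ to it. □

## 3. Main result.

**Theorem.** There are absolute constants $C$ and $m_0$ with the following property. For all integers $m\ge m_0$ and $1\le r\le m$, there are subspaces $S_0,\dots,S_k$ of a Euclidean space for which i)–iv) hold. All algorithms start from $u_0=0$.

i) $k\le m^C$, and $S_1,\dots,S_k$ are spanned by unit vectors $z_1,\dots,z_k$ whose Gram matrix is at least $m^{-C}I$. The space $S_0$ has an orthonormal basis $\theta^*,\eta$ with

$$P\theta^*=\theta^*,\qquad \|P\eta\|^2=1-g,\qquad \frac1{128m^2}\le g\le\frac1{64m^2}.$$

Thus $\sigma_0=1$, $\sigma_1=1-g$, $c^*=0$, and the optimal transformations are $\pm\theta^*$.

ii) Run (1.3) with $r$ sweeps per update, from any $\theta_0$ with $\langle\theta_0,\eta\rangle\ge2^{-m}$. Then $c_n\ge g/2$ for all $n\le2^m$, and

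$$\|\theta_n-\eta\|\le2^{-2^m},\qquad\|u_n-P\eta\|\le\exp(-n/m^C),\qquad m^C\le n\le2^m.$$

The same holds with $-\eta$ in place of $\eta$.

iii) Run (1.3) with $r'\ge m^C$ sweeps per update, from any $\theta_0$ with $|\langle\theta_0,\theta^*\rangle|\ge2^{-m}$. Then $|\langle\theta_n,\eta\rangle|\le2^{-m}$ for all $n\ge m^4$.

iv) Run the single loop with (1.4) and $1/m\le\alpha_n\le1$, from any $\theta_0$ with $|\langle\theta_0,\theta^*\rangle|\ge2^{-m}$. Then $|\langle\theta_n,\eta\rangle|\le2^{-m}$ for all $n\ge m^C$.

If $\theta_0$ is uniform on the unit circle of $S_0$, all the conditions on it hold with probability $1-O(2^{-m})$. The case $r=1$ of ii) is the single loop of Breiman and Friedman.

Lemmas 1–3 construct the subspaces. Lemma 4 is the central estimate and yields ii), while Lemmas 5 and 6 yield iii) and iv). A version for random variables follows them. Throughout, $m$ is sufficiently large, $C_1,C_2$ are absolute constants, and

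$$p=m^4,\qquad L=mp,\qquad q=2L,\qquad N=4mq,\qquad \varepsilon=\frac p{8N}=\frac1{64m^2}.$$

Call a pair $(A,v)$ *admissible* if it lives on a Euclidean space whose dimension is bounded by a fixed power of $m$, and $1-\|A\|$ is at least a fixed negative power of $m$. Its *kernel* is the sequence $\langle v,(A^{j-1}-A^j)v\rangle$, $j\ge1$.

The first kernel produces the overshoot. Its partial sums equal 1 for $p\le j\le N$, although its total is only $1-\varepsilon$.

**Lemma 1.** There is an admissible pair $(A_a,v_a)$ with $\|v_a\|^2=1-\varepsilon$ and kernel

$$a_1=\frac12+\frac1{2p},\qquad a_j=\frac1{2p}\ \ (2\le j\le p),\qquad a_j=-\frac\varepsilon N\ \ (N<j\le2N),\tag{3.1}$$

and $a_j=0$ otherwise.

**Proof.** Put

$$\gamma_j=\tfrac12\mathbf 1_{\{j=0\}}+\tfrac12\Big(1-\frac jp\Big)_+-2\varepsilon\Big(1-\frac j{2N}\Big)_++\varepsilon\Big(1-\frac jN\Big)_+ .$$

Then $\gamma_0=1-\varepsilon$ and $\gamma_{j-1}-\gamma_j=a_j$. Let $G=\sum\gamma_j\zeta^j$. On the unit circle,

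$$2\operatorname{Re}G-\gamma_0=\tfrac12+\tfrac12\mathcal F_p-2\varepsilon\mathcal F_{2N}+\varepsilon\mathcal F_N,$$

where $\mathcal F_l=|1+\zeta+\dots+\zeta^{l-1}|^2/l$ is the Fejér kernel. Since $p$ divides $2N$, we have $\mathcal F_{2N}\le(2N/p)\mathcal F_p$, that is, $2\varepsilon\mathcal F_{2N}\le\frac12\mathcal F_p$. So $2\operatorname{Re}G-\gamma_0\ge\frac12$ on the circle, and hence on the disc. Apply Proposition 3 with $G_2=1$ and $B=4N$. □

The second kernel has a polynomial resolvent at the level 1. In the language of control theory it is *deadbeat*. We also need it to respond slowly at first, which is the purpose of the last bound in (3.2).

**Lemma 2.** There is a polynomial $D(\zeta)=1+\sum_{j=1}^qD_j\zeta^j$ with $D_j\ge0$ such that, for $\Delta=\sum_{j\ge1}D_j$,

$$128m^2\le\Delta\le201m^2,\qquad \max_{1\le j\le q}D_j\le C_1m^{-3},\qquad\max_{1\le j\le2p}D_j\le C_1/p.\tag{3.2}$$

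Further, with $h=1/(1+\Delta)$, there is an admissible pair $(A_b,v_b)$ with $\|v_b\|^2=1-h$ whose kernel satisfies

$$1-\sum_{j\ge1}b_j\zeta^j=\frac1{D(\zeta)}.\tag{3.3}$$

**Proof.** Let $\chi(\zeta)=(1-\zeta^L)(1+\zeta+\dots+\zeta^{L-1})$. On the unit circle, $|\chi|^2=\sum_{|j|\le q}R_{|j|}\zeta^j$, where

$$R_j=2L-3j\quad(0\le j\le L),\qquad R_j=j-2L\quad(L\le j\le q).$$

We have $|R_j|\le q$, and direct summation gives

$$\tfrac12R_0+\sum_{j=1}^qR_j=0,\qquad\sum_{j=1}^qjR_j=-\tfrac13L(2L^2+1).\tag{3.4}$$

Put $\tau=200m^2/L^3$, so that $\tau q=400/p^2$. For $1\le j\le q$ define

$$w_j=q^{-2}-\tau R_j,\qquad D_j=\sum_{i=j}^qw_i=\frac{q-j+1}{q^2}+\tau\big(\tfrac12R_0+R_1+\dots+R_{j-1}\big).$$

The $R_i$ change sign once, from positive to negative. By (3.4) the last bracket is therefore nonnegative, and

$$0\le D_j\le\frac1q+\frac{400j}{p^2},\qquad\Delta=\sum_j jw_j=\frac{q+1}{2q}+\frac{\tau L(2L^2+1)}3 .$$

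This proves (3.2).

Let $\psi(\zeta)=\sum_{j=1}^qw_j(1-\zeta^j)$ and $\omega(\zeta)=\zeta(1-\psi(\zeta))$. Then

$$(1-\zeta)D=1-\omega.$$

For $|\zeta|=1$ put $Z=\sum_{j=1}^q|1-\zeta^j|^2$. Since $2\operatorname{Re}(1-\zeta^j)=|1-\zeta^j|^2$, the first identity in (3.4) gives

$$2\operatorname{Re}\psi=q^{-2}Z+\tau|\chi|^2\ge q^{-2}Z.$$

On the other hand $|\psi|^2\le Z\sum w_j^2$, and

$$\sum w_j^2\le2q^{-3}+2q(\tau q)^2=O(m^{-11})\le\tfrac12q^{-2}.$$

Hence

$$1-|\omega|^2=2\operatorname{Re}\psi-|\psi|^2\ge\frac{|1-\zeta|^2}{2q^2},\qquad|\zeta|=1.\tag{3.5}$$

We use this to bound $|D|$ from below. On the circle, (3.5) gives $|D|\ge|1-\zeta|/(4q^2)$. If $|1-\zeta|\le1/q$, we have instead $|D|\ge D(1)-q\Delta|1-\zeta|\ge1$. Inside the disc $|\omega|<1$, so $D$ has no zeros there. By the minimum modulus principle, $|D|\ge(4q^3)^{-1}$ on the closed disc. Also $|D|\le1+\Delta\le q$ there.

Now set

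$$G=\frac{1/D-h}{1-\zeta}=\frac{G_1}D,\qquad G_1=h\sum_{j=1}^qD_j(1+\zeta+\dots+\zeta^{j-1}).$$

Then $G(0)=1-h$, and $|G_1|\le q$ on the disc. For $|\zeta|=1$, $\zeta\ne1$, we have $2\operatorname{Re}(1-\zeta)^{-1}=1$. Therefore

$$2\operatorname{Re}G-G(0)=2\operatorname{Re}\frac1{1-\omega}-1=\frac{1-|\omega|^2}{|1-\zeta|^2|D|^2}\ge\frac1{2q^4}.$$

The bound extends to the closed disc by continuity and the minimum principle. Proposition 3, with $B=4q^4$, gives an admissible pair. Its kernel has generating function $G(0)-(1-\zeta)G=1-1/D$. □

**Lemma 3.** There are subspaces satisfying i) with the following further properties. We have $S=S^a\oplus S^b$ orthogonally, each $z_j$ lies in one of the summands, $P\eta\in S^a$ and $\theta^*\in S^b$. If we write $\theta_n=x_n\eta+y_n\theta^*$ and $\nu_n=(1-h)\mu_n$ in (1.3), then for $n\ge1$

$$\nu_nx_n=\sum_{j=1}^na_jx_{n-j},\qquad\nu_ny_n=\sum_{j=1}^nb_jy_{n-j},\qquad x_n^2+y_n^2=1,\qquad\nu_n>0.\tag{3.6}$$

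**Proof.** Let $(A,v)$ be either of the two pairs, acting on $V$, with $\|A\|\le1-\delta'$. Put $\beta=(1-\delta')^{1/r}$, and define on $V^r$

$$A'(\xi_1,\dots,\xi_r)=(\beta^{1-r}A\xi_r,\ \beta\xi_1,\dots,\beta\xi_{r-1}).$$

Then $\|A'\|\le\beta\le1-\delta'/r$, and $(A')^r=A\oplus\dots\oplus A$. Place $v$ in the first copy of $V$ and apply Proposition 2 to $A'$.

This gives two spaces $S^a,S^b$, each with a basis. Let $S$ be their orthogonal sum, and let $z_1,\dots,z_k$ be the first basis followed by the second. Since $r\le m$, the bounds on $k$ and on the Gram matrix hold. By construction,

$$\langle v_a,T^{rj}v_a\rangle=\langle v_a,A_a^jv_a\rangle,\qquad\langle v_b,T^{rj}v_b\rangle=\langle v_b,A_b^jv_b\rangle .$$

By (3.2), $h\le\varepsilon/2$. So $g=(\varepsilon-h)/(1-h)$ lies in $[\varepsilon/2,\varepsilon]$. Adjoin a unit vector $e$ orthogonal to $S$, and set

$$\theta^*=\frac{v_b}{\sqrt{1-h}},\qquad\eta=\frac{v_a}{\sqrt{1-h}}+\sqrt g\,e,\qquad S_0=\operatorname{span}(\theta^*,\eta).$$

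These two vectors are orthonormal, and i) holds. To obtain (3.6), take inner products with $\eta$ and $\theta^*$ in Proposition 1(iii), noting that $T$ preserves $S^a$ and $S^b$. □

**Lemma 4.** If (3.6) holds and $x_0\ge2^{-m}$, then

$$x_n>0\quad\text{and}\quad|y_n|\le\tfrac12\,2^{-2^m},\qquad N\le n\le2^m.$$

**Proof.** Put $f_0=y_0$, $f_n=(1-\nu_n)y_n$ for $n\ge1$, and $f_n=0$ for $n<0$. The second equation of (3.6) says that $y_n-\sum_{j=1}^n b_jy_{n-j}=f_n$ for $n\ge0$. By (3.3), $y$ is the convolution of $f$ with the coefficients of $D$. Subtracting $f_n$, we get

$$\nu_ny_n=\sum_{j=1}^qD_jf_{n-j},\qquad n\ge1.\tag{3.7}$$

For $n\le N$ only $a_1,\dots,a_p$ enter the first equation of (3.6). They are positive and sum to 1. By induction,

$$x_n>0,\qquad\tfrac12x_{n-1}\le\nu_nx_n\le1,\qquad1\le n\le N.\tag{3.8}$$

*Step 1: the first $2p$ steps.* Let $\Phi_n=\sum_{i\le n}|f_i|$ and $C_2=2e^{8C_1}$. We prove by induction that $\Phi_n\le C_2m$ for $n\le2p$. Clearly $\Phi_0\le1$.

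Suppose $\Phi_{n-1}\le C_2m$. For $1\le i\le n$, (3.2) and (3.7) give

$$|\nu_iy_i|\le\frac{C_1}p\Phi_{i-1}\le C_1C_2m^{-3}\le\frac18.$$

With (3.8) this shows $\nu_i\le2$, so $|f_i|\le|y_i|\le1$. It also shows that

$$\frac1{x_i}\le1+\frac{|\nu_iy_i|}{\nu_ix_i}\le1+\frac1{4x_{i-1}}.$$

Thus $1/x_i\le\frac43+4^{-i}2^m\le2$ for $m\le i\le n$. For $m<i\le n$ it follows that $\nu_i\ge\frac14$, and so

$$|f_i|\le|y_i|\le\frac{4C_1}p\Phi_{i-1}.$$

Therefore $\Phi_n\le(m+1)(1+4C_1/p)^{2p}\le C_2m$, which completes the induction. We have also shown that

$$|y_n|\le4C_1C_2m^{-3},\qquad m<n\le2p.\tag{3.9}$$

*Step 2: the component stays small.* Let $2p<n\le N$ and $s\le\frac12$. Suppose $|y_i|\le s$ for $n-p\le i<n$. Then $\nu_nx_n$ is an average of numbers in $[1-s^2,1]$, and in particular $\nu_n\ge\frac12$. If also $|y_n|\le s$, then $1-s^2\le\nu_n\le(1-s^2)^{-1}$. Hence

$$|f_n|\le2s^3\quad\text{whenever }|y_i|\le s\text{ for }n-p\le i\le n.\tag{3.10}$$

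We claim that $|y_n|\le m^{-3/2}$ for $m<n\le N$. For $n\le2p$ this follows from (3.9). For larger $n$, assume the claim at earlier indices and split the sum (3.7) according to whether $n-j\le2p$. By (3.2), Step 1 and (3.10),

$$|y_n|\le2\big(C_1m^{-3}\cdot C_2m+2\Delta m^{-9/2}\big)=O(m^{-2})\le m^{-3/2}.$$

*Step 3: repeated cubing.* For $0\le l\le m$ let

$$s_l=\max\{|y_n|:\ 2p+2ql\le n\le N\}.$$

If $2p+2q(l+1)\le n\le N$, then (3.10) applies with $s=s_l$ to every $f_{n-j}$ in (3.7). So $s_{l+1}\le4\Delta s_l^3$. The numbers $t_l=2\sqrt\Delta\,s_l$ thus satisfy

$$t_{l+1}\le t_l^3,\qquad t_0\le2\sqrt{201}\,m^{-1/2}\le\tfrac12.$$

Hence $s_m\le2^{-3^m}$. Since $2p+2qm\le N-q$, we conclude, using (3.10) for $f_n$, that

$$|f_n|,\ |y_n|\le2^{-3^m},\qquad N-q<n\le N.\tag{3.11}$$

*Step 4: slow recovery.* We prove by induction that, for $N\le n\le2^m$,

$$x_n>0,\qquad|f_n|,\ |y_n|\le\Theta_n:=(2\Delta)^{n-N}2^{-3^m}.\tag{3.12}$$

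In this range $\Theta_n\le\frac12 2^{-2^m}$, because $2^m\log(2\Delta)=o(3^m)$. So (3.12) will prove the lemma.

The case $n=N$ follows from (3.8) and (3.11). For $n>N$, all earlier $x_i$ lie in $(0,1]$, and the last $p$ of them exceed $0.99$. By (3.1),

$$\tfrac12\le0.99-\varepsilon\le\nu_nx_n\le1.$$

By (3.7), (3.11) and the induction hypothesis, $|\nu_ny_n|\le\Delta\Theta_{n-1}=\Theta_n/2\le1$. Thus $x_n>0$ and $\frac12\le\nu_n\le2$. It follows that $|f_n|\le|y_n|\le\Theta_n$. □

We can now prove ii). For $N\le n\le2^m$, Lemma 4 gives $\|\theta_n-\eta\|\le|y_n|+y_n^2\le2^{-2^m}$. In our example (2.1) reads

$$c_n=gx_n^2+\|\rho_n\|^2.\tag{3.13}$$

Since $c_n$ is nonincreasing, $c_n\ge g/2$ for all $n\le2^m$.

From now on let $\delta=\kappa/(2k^2)$, where $\kappa$ is the least eigenvalue of the Gram matrix of the $z_j$. Then $1/\delta$ is polynomially bounded in $m$, and $\|T\|\le1-\delta$ by Proposition 1. The identity

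$$u_{n+1}-P\eta=T^r(u_n-P\eta)+(I-T^r)P(\theta_n-\eta)$$

yields

$$\|u_n-P\eta\|\le3(1-\delta)^{n-N}+2\delta^{-1}2^{-2^m},\qquad N\le n\le2^m.$$

This is at most $e^{-\delta n/4}$ once $n\ge\max(2N,8/\delta)$. Finally, changing the sign of $\theta_0$ changes the sign of all iterates. Part ii) is proved.

In the next two lemmas $x_n,y_n$ again denote the coordinates of $\theta_n$, for the algorithm in question. The first is the usual analysis of an inexact power method, as in Ge et al. (2016) and Wang et al. (2016).

**Lemma 5.** Part iii) holds.

**Proof.** Choose $C$ so that $\|T\|^{r'}\le8^{-m}$ for $r'\ge m^C$. By Proposition 1(ii),

$$|\mu_{n+1}x_{n+1}-(1-g)x_n|\le8^{-m},\qquad|\mu_{n+1}y_{n+1}-y_n|\le8^{-m}.$$

Let $t_n=|x_n/y_n|$. As long as $|y_n|\ge2^{-m}$,

$$t_{n+1}\le\frac{(1-g)t_n+4^{-m}}{1-4^{-m}}\le(1-g/2)t_n+2\cdot4^{-m}.$$

In particular $t_{n+1}\le\max(t_n,1)$, so the condition $|y_n|\ge2^{-m}$ persists. Hence

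$$|x_n|\le t_n\le(1-g/2)^n2^m+4^{1-m}/g,$$

which is at most $2^{-m}$ for $n\ge m^4$. □

**Lemma 6.** Part iv) holds.

**Proof.** We may assume $y_0\ge2^{-m}$. On $S$ write $T_n=I-\alpha_nM$, where $M=I-T^*T$ and $\delta I\le M\le I$. Put $\delta_1=\delta/m$. Since $0\le T_n\le(1-\delta_1)I$, (2.1) gives

$$c_n-c_{n+1}\ge\delta_1\|\rho_n\|^2.\tag{3.14}$$

The operator $M$ preserves $S^a$ and $S^b$. Take an orthonormal eigenbasis of $M$ in $S^b$, with eigenvalues $M_i$, and choose its signs so that the coordinates $v_i$ of $\theta^*$ are nonnegative. The coordinates $u_{n,i}$ of $u_n$ satisfy

$$u_{n+1,i}=(1-\alpha_nM_i)u_{n,i}+\alpha_nM_iv_iy_n,\qquad\mu_ny_n=\sum_iv_iu_{n,i}\quad(n\ge1).$$

By induction $u_{n,i}\ge0$ and $y_n>0$. Put $\Lambda_n=\sum_iv_iu_{n,i}/M_i$. Then $\Lambda_1=\alpha_0y_0\ge2^{-m}/m$, and for $n\ge1$

$$\delta\Lambda_n\le\mu_ny_n\le\Lambda_n,\qquad\Lambda_{n+1}-\Lambda_n=\alpha_n(\mu_n^{-1}-1)\mu_ny_n.$$

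Since $\mu_n\le2$, we always have $\Lambda_n\le2/\delta$ and $\Lambda_{n+1}\ge\Lambda_n/2$. If $\mu_n\le1-g/4$, then

$$\Lambda_{n+1}\ge(1+\delta_1g/4)\Lambda_n.\tag{3.15}$$

By (3.13), for $n\ge1$,

$$\mu_n=\langle\theta_n,u_n\rangle\le1-gx_n^2+\|\rho_n\|\le1-c_n+2\|\rho_n\|.$$

So (3.15) holds whenever $c_n\ge g/2$ and $\|\rho_n\|\le g/8$. By (3.14), the second condition fails for at most $J=64/(\delta_1g^2)$ indices. If $c_n\ge g/2$ for some $n\ge1$, the same is true at all earlier indices, and therefore

$$\frac2\delta\ge\Lambda_n\ge\frac{2^{-m-J}}m\,(1+\delta_1g/4)^{n-1-J}.$$

This bounds $n$ by a fixed power of $m$.

From then on $c_n<g/2$, so $y_n^2\ge\frac12$ by (3.13). The unit vector $y_n\eta-x_n\theta^*$ is orthogonal to $u_n$, and its inner product with $P\theta_n$ is $-gx_ny_n$. Hence $g|x_ny_n|\le\|\rho_n\|$. By (3.13) and (3.14),

$$c_n\le\frac3g\|\rho_n\|^2\le\frac3{g\delta_1}(c_n-c_{n+1}).$$

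So $c_n$ decreases by the factor $1-g\delta_1/3$ at each further step. After polynomially many steps $c_n\le g4^{-m}$, which gives $|x_n|\le2^{-m}$. □

This completes the proof of the theorem. It remains to realize the example with conditional expectations. In this version the relative gap is unchanged, but the maximal correlation is of order $k^{-1/2}$.

**Corollary.** For $m,r,k,g$ as in the theorem, there are real random variables $X_1,\dots,X_k$ with correlation matrix at least $m^{-C}I$, and a response $Y\in\{1,2,3\}$, with the following properties. Let $S_0$ and $S_j$ be the spaces of all centered square integrable functions of $Y$ and of $X_j$.

i) $\sigma_0=1/(4k+8)$ and $\sigma_1=(1-g)\sigma_0$. The space $S_0$ has an orthonormal basis $\theta^*,\eta$, with $\theta^*$ optimal, for which the assertions about $\theta_n$ in parts ii)–iv) of the theorem hold.

ii) The regularity conditions of Breiman and Friedman hold. That is, $\sum_0^ks_j=0$ with $s_j\in S_j$ forces every $s_j=0$, and $P_iP_j$ is compact for $i\ne j$.

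**Proof.** i) Let $W$ be uniform on the unit ball of the $k$-dimensional space $S$ of the theorem, and put $X_j=\langle z_j,W\rangle$. The map $z\mapsto\sqrt{k+2}\,\langle z,W\rangle$ is an isometry onto the linear functions of $W$. By symmetry,

$$E[\langle z,W\rangle\mid X_j]=\langle z,z_j\rangle X_j.$$

So the conditional expectations act on linear functions exactly as the projections of the theorem act on $S$.

Let $\phi_1,\phi_2$ be centered and orthonormal for the uniform law on $\{1,2,3\}$. Then $\phi_1(i)^2+\phi_2(i)^2=2$. With $P\eta$ and $\theta^*$ the orthogonal vectors of the theorem, define

$$\Pr(Y=i\mid W)=\tfrac13\Big(1+\tfrac12\big\langle\phi_1(i)P\eta+\phi_2(i)\theta^*,\,W\big\rangle\Big).$$

These numbers are positive and sum to 1, and $Y$ is uniform. Moreover

$$E[\phi_1(Y)\mid W]=\tfrac12\langle P\eta,W\rangle,\qquad E[\phi_2(Y)\mid W]=\tfrac12\langle\theta^*,W\rangle.$$

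Both functions are linear in $X_1,\dots,X_k$. They are therefore also the projections of $\phi_1(Y)$ and $\phi_2(Y)$ on the closed space of additive functions.

Identify $\eta$ with $\phi_1(Y)$ and $\theta^*$ with $\phi_2(Y)$. For each of the three algorithms, $u_n$ remains a linear function of $W$. The only change from the theorem is that $P\theta$ is multiplied by $\lambda=(2\sqrt{k+2})^{-1}$ for every $\theta\in S_0$. This multiplies $u_n$ by $\lambda$ and the eigenvalues by $\lambda^2$, and leaves $\theta_n$ unchanged.

ii) The vector $(Y,X_1,\dots,X_k)$ has a positive density on the product of $\{1,2,3\}$ and an open ellipsoid. If $\sum s_j=0$, then $s_0$ is constant, and each other $s_j$ is locally constant almost everywhere on $(-1,1)$. Being centered, they all vanish.

The projection $P_0$ has finite rank. For distinct $i,j\ge1$, let $w$ be the projection of $W$ on the plane of $z_i,z_j$. The joint density $f_{ij}$ of $(X_i,X_j)$ is proportional to $(1-|w|^2)^{(k-2)/2}$, and the marginal density $f_i$ to $(1-x_i^2)^{(k-1)/2}$. The smaller of $1-x_i^2$ and $1-x_j^2$ is at least $1-|w|^2$. The larger is bounded away from zero, since $z_i\ne\pm z_j$. As $k\ge3$, the ratio $f_{ij}^2/(f_if_j)$ is bounded. So $P_iP_j$ is Hilbert–Schmidt. □
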